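\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal Rates of Stationary Self--Correcting Iterations\\ for the Matrix Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oviedo, Lara and Dalmau compute the square root of a symmetric positive definite matrix $A$ by a fixed point iteration with one linear solve per step. We ask how fast so cheap an iteration can remove small errors that need not commute with $A$. We consider stationary iterations with any number of matrix registers, built from real linear combinations and operations $UV^{-1}W$, without transposes. They must work for every $A$ with spectrum in a given interval whose endpoints have ratio $\kappa$. For one operation per step we determine the best local convergence factor exactly. It is $1-\Theta(\kappa^{-1/8})$, and it is attained by a two--sided version of their iteration with momentum. For this method we also prove a non--asymptotic error bound with the same rate, from an explicit starting matrix. For any fixed number of operations the factor tends to one polynomially in $\kappa$, whatever the memory, and $\Theta(\log\log\kappa)$ operations per step are necessary and sufficient for the factor $1/2$.
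\end{abstract}

\section{Introduction}
\label{sec:1}
This paper studies the best possible speed of fixed point iterations for the equation
\begin{equation}
X^2=A, \label{problem}
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite and the desired solution is $S=A^{1/2}$. Throughout, the spectrum of $S$ lies in a known interval $J=[\alpha,\beta]$ with $0<\alpha<\beta$, and
\begin{equation}
\kappa=\frac{\beta^2}{\alpha^2},\qquad \eta=\frac{\alpha+\beta}{2\alpha},\qquad \nu=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}},\qquad R(x)=\frac{x-1}{x+1}. \label{notation}
\end{equation}

The simplified Newton iteration $X_{k+1}=\frac12(X_k+X_k^{-1}A)$ converges quadratically from positive definite matrices that commute with $A$. Higham \cite{Higham86} showed that it amplifies non--commuting errors once the condition number exceeds $9$. The coupled iterations of Denman and Beavers \cite{DB}, Meini \cite{Meini} and Gawlik \cite{Gawlik} are stable and superlinearly convergent. However, $A$ enters them only through the initial values, so an error made along the way generally changes the limit. For refining a given approximation, Gao, Kressner and Shao \cite{GKS} use instead an approximate Newton method that solves a Sylvester equation at each step.

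A cheaper option is a linearly convergent iteration for which $S$ is an attracting fixed point. Ando \cite{Ando} and Sra \cite{Sra} analyzed
\begin{equation}
X_{k+1}=[(X_k+A)^{-1}+(X_k+I)^{-1}]^{-1}. \label{Sra}
\end{equation}
Oviedo, Lara and Dalmau \cite{OLD} sought methods with one inverse and at most two products per step. Their first proposal is
\begin{equation}
X_{k+1}=\mathcal{G}(X_k),\qquad \mathcal{G}(X)=(A+\mu X)(X+\mu I)^{-1},\qquad \mu>0. \label{FPM}
\end{equation}
Their operation count suggests a question. \emph{If each step may evaluate one expression $UV^{-1}W$, while linear combinations and memory are free, how fast can a stationary iteration remove an arbitrary small error?}

We answer this question exactly for iterations that use no transposes and whose real coefficients depend only on $J$. The best local convergence factor, in the worst case over $A$, is
\begin{equation}
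\rho_*=R(\sqrt{\nu}),\qquad 1-\rho_*\sim 2\sqrt2\,\kappa^{-1/8}\quad(\kappa\to\infty) \label{rhostar}
\end{equation}
(Theorem \ref{thm:one}). In comparison, \eqref{FPM} needs on the order of $\kappa^{1/2}$ steps per digit for the best $\mu$, and \eqref{Sra} needs at least on the order of $\kappa^{1/4}$. The optimal method has two registers, and we prove a non--asymptotic bound for it from an explicit start (Theorem \ref{thm:conv}). We also find that \eqref{FPM} with $\mu=(\alpha+\beta)/2$ is exactly optimal among such iterations with one register and one linear solve. Finally, with $m$ operations per step and any memory, the factor satisfies $1-\rho\le2\kappa^{-c_m}$ with $c_m=2^{-6m-7}$ (Theorem \ref{thm:m}).

Several earlier results are close to ours. Ugrinovskii, Petersen and Shames \cite{UPS} proved that Polyak's heavy ball method \cite{Polyak} is optimal among stationary first--order methods for quadratic functions, using the gain margin theory of \cite{KT}; see also \cite{WCJG}. We borrow their use of the Schwarz lemma. In their setting the gradient oracle is given and the linearized dynamics depends on one scalar gain. Here the nonlinear operation is part of the design, and the dynamics depends on a pair of eigenvalues. Our obstruction is that the kernel $1/(s+t)$ has no good approximation of small rank in relative error, a problem solved exactly by Moussa \cite{Moussa}. Much of our work consists in showing that unlimited memory cannot remove this obstruction. Optimality in a different sense, order of convergence against degree, was studied for the sign function in \cite{GIP}.

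Section \ref{sec:2} derives the method and Section \ref{sec:3} proves its convergence. The lower bounds are in Section \ref{sec:4}. Section \ref{sec:5} compares the optimal factors, and Section \ref{sec:6} concludes.

\section{A two--sided fixed point method}
\label{sec:2}
We first examine how \eqref{FPM} treats general errors. Since
$$\mathcal{G}(X)\pm S=(\mu I\pm S)(X\pm S)(X+\mu I)^{-1},$$
the matrices $C_k=(X_k-S)(X_k+S)^{-1}$ satisfy
\begin{equation}
C_{k+1}=(\mu I-S)\,C_k\,(\mu I+S)^{-1}. \label{cayley}
\end{equation}
In an eigenbasis of $S$, the entry associated with the eigenvalues $s,t$ is multiplied by $(\mu-s)/(\mu+t)$. These numbers are also the eigenvalues of the derivative $\mathcal{G}'(S)$. For $\mu=(\alpha+\beta)/2$ they lie in $[-R(\eta),R(\eta)]$.

\begin{remark}
If $X_0\succeq0$ commutes with $A$, only entries with $s=t$ are present, and \eqref{FPM} converges for every $\mu>0$, as asserted in \cite{OLD}. This does not extend to general starts. Let $S=\mathrm{diag}(\alpha,\beta)$ and $\mu<(\beta-\alpha)/2$, and obtain $X_0$ by adding a small nonzero number to both off--diagonal entries of $S$. Then \eqref{cayley} shows that $X_k$ cannot converge to $S$.
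\end{remark}

To remove the imbalance between $s$ and $t$, we follow $Y=\mathcal{G}(X)$ by the mirrored step $(Y+\mu I)^{-1}(A+\mu Y)$, as in the alternately linearized iteration for Riccati equations \cite{BGX}. Put
$$P=\frac{A+\mu^2I}{2\mu},\qquad Q=\frac{A-\mu^2I}{2\mu}.$$
Then $Y+\mu I=2\mu(X+P)(X+\mu I)^{-1}$, and the two steps collapse to
\begin{equation}
\mathcal{T}(X)=P-Q(P+X)^{-1}Q. \label{T}
\end{equation}
This map preserves symmetry and needs only one inverse. Up to a translation it is the classical map studied in \cite{AMT}. For $\mu=1$, iteration \eqref{Sra} can be rewritten as $X_{k+1}=\frac12(X_k+\mathcal{T}(X_k))$. Our method adds momentum to \eqref{T} and starts from the linear interpolant of the square root at $\alpha^2$ and $\beta^2$.

\begin{algorithm}[H]
\caption{Two--sided fixed point method with momentum}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A symmetric matrix $A$ with spectrum in $[\alpha^2,\beta^2]$.
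\STATE Set $\mu=\sqrt{\alpha\beta}$, $\rho_*=R(\sqrt\nu)$ and $X_{-1}=X_0=(A+\alpha\beta I)/(\alpha+\beta)$.
\FOR{$k=0,1,2,\dots$}
\STATE $X_{k+1}=(1+\rho_*^2)\,[P-Q(P+X_k)^{-1}Q]-\rho_*^2X_{k-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
We show below that $P+X_k\succ0$. A step therefore takes a Cholesky factorization, a triangular solve and a symmetric product, about $\frac73n^3$ flops. A step of \eqref{FPM} by LU factorization takes about $\frac83n^3$.
\end{remark}

\section{Convergence analysis}
\label{sec:3}
For $\mu=\sqrt{\alpha\beta}$, the matrices $P$ and $Q$ are real functions of $A$ with
\begin{equation}
P^2-Q^2=A,\qquad S\preceq P\preceq\nu S. \label{PQ}
\end{equation}
These properties alone give $\mathcal{T}(S)=S$ and
\begin{equation}
\mathcal{T}(X)-S=Q(P+S)^{-1}(X-S)(P+X)^{-1}Q. \label{Terr}
\end{equation}
Thus $\mathcal{T}'(S)E=BEB$, where $B=Q(P+S)^{-1}$ is symmetric and $B^2=R(PS^{-1})$. The eigenvalues of $\mathcal{T}'(S)$ therefore lie in $[-R(\nu),R(\nu)]$. The local effect of momentum is classical \cite{Polyak}.

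\begin{proposition}\label{prop:hb}
Let $\mathcal{F}$ be a smooth map with $\mathcal{F}(S)=S$, and suppose that the eigenvalues of $\mathcal{F}'(S)$ lie in $[-R(x),R(x)]$, where $x>1$. Let $\rho=R(\sqrt x)$. Then all eigenvalues of the derivative of
$(X,X')\mapsto((1+\rho^2)\mathcal{F}(X)-\rho^2X',\,X)$
at $(S,S)$ have modulus $\rho$.
\end{proposition}

\begin{proof}
They are the roots of $\lambda^2-(1+\rho^2)g\lambda+\rho^2$, where $g$ runs over the eigenvalues of $\mathcal{F}'(S)$. The discriminant is nonpositive because $(1+\rho^2)R(x)=2\rho$.
\end{proof}

Locally optimal momentum can destroy convergence far from the solution \cite{LRP}. We control it by writing each scalar step as a relaxed step of an integrable map of McMillan type \cite{McMillan}, followed by a contraction toward the origin. The function $H$ below is the biquadratic invariant of that map.

Fix $c\in[0,1)$, and put $\sigma=1-c$ and $\tau=3c/(1+2c)\in[0,1)$. For $v=(x,y)\in\mathbb{R}^2$ define
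$$\|v\|^2=\frac{x^2+y^2}{2}+\frac{c}{2\sigma}(x-y)^2,\qquad H(v)=\|v\|^2+\frac\tau3\,xy(x+y)-\frac{1-\tau}{2}\,x^2y^2.$$
Let $\Omega=\{v:\|v\|\le0.7,\ H(v)\le1/4\}$, and let $\Phi=\sqrt H/(1-\sqrt H)$ on $\Omega$.

\begin{lemma}\label{lem:inv}
Let $v=(x,y)\in\Omega$.
\begin{enumerate}
\item[(a)] We have $0\le\Phi(v)\le1$, $|y|<1$ and $|y|\le2\Phi(v)$.
\item[(b)] If $0\le\omega\le2$ and $v'=\big(y,\ (1-\omega)x+\omega cy/(1+\sigma y)\big)$, then $v'\in\Omega$ and $\Phi(v')\le\Phi(v)$.
\item[(c)] If $0<r\le1$, then $rv\in\Omega$ and $\Phi(rv)\le r\Phi(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|xy|\le\|v\|^2$ and $|x+y|\le2\|v\|$. Hence, on the whole ball $\|v\|\le0.7$,
\begin{equation}
H(v)\ge\|v\|^2\big(1-\tfrac23\|v\|\big)\ge\tfrac8{15}\|v\|^2. \label{Hlow}
\end{equation}
In particular $H>1/4$ on the boundary of the ball. Also $y^2\le2\|v\|^2\le\frac{15}4H(v)$, which gives (a).

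For (b), differentiation yields
$$\frac{\partial H}{\partial x}=\frac{1+2c-\sigma y}{(1+2c)\sigma}\,\big[(1+\sigma y)x-cy\big].$$
Since $|y|<1$, the function $H(\cdot,y)$ is a convex parabola with vertex at $x_*=cy/(1+\sigma y)$. Therefore $H\le H(v)\le1/4$ on the segment from $v$ to $((1-\omega)x+\omega x_*,\,y)$. This segment cannot meet the boundary of the ball, so it lies in $\Omega$. Exchanging the two coordinates preserves $H$ and the norm, and (b) follows.

For (c), on the ball we have
$$v\cdot\nabla H=2H+\tfrac\tau3\,xy(x+y)-(1-\tau)x^2y^2\ge2H-0.7\|v\|^3.$$
By \eqref{Hlow} the right side is nonnegative, so $rv\in\Omega$. Since $0.7\,(15/8)^{3/2}<2$, it is also at least $2H(1-\sqrt H)$. For $v\ne0$ this gives $r\frac{d}{dr}\log\Phi(rv)\ge1$, and integration proves (c).
\end{proof}

\begin{theorem}\label{thm:conv}
In exact arithmetic, Algorithm \ref{alg} is well defined, $P+X_k\succ0$, and
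\begin{equation}
\|A^{-1/2}X_k-I\|_2\le4\,\big(1+(1-\rho_*)k\big)\,\rho_*^k,\qquad k\ge0. \label{bound}
\end{equation}
Moreover, the same recurrence converges to $S$ with R--linear factor at most $\rho_*$ from every pair $X_{-1},X_0\in\mathbb{R}^{n\times n}$ sufficiently close to $S$.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition \ref{prop:hb} and Ostrowski's theorem \cite[\S10.1]{OR}.

For \eqref{bound}, write $\rho=\rho_*$ and $\theta=R(\nu)$, so that $(1+\rho^2)\theta=2\rho$. The iterates are functions of $A$. Fix an eigenvalue $s$ of $S$, and let $P_s$ and $x_k$ be the corresponding eigenvalues of $P$ and $X_k$. Put
$$b=R(P_s/s)\in[0,\theta],\qquad c=b/\theta,\qquad e_k=\frac{x_k-s}{P_s+s}.$$
By \eqref{Terr} and $X_0=P/\nu$,
$$e_{k+1}=2\rho c\,\frac{e_k}{1+e_k}-\rho^2e_{k-1},\qquad e_{-1}=e_0=\frac{1+b}{1+\theta}-1=-\frac{\theta(1-c)}{1+\theta}.$$
If $c=1$, all $e_k$ vanish. Otherwise let $\sigma=1-c$ and $y_k=e_k/\sigma$. Then
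\begin{equation}
y_{k+1}=2\rho\,\frac{cy_k}{1+\sigma y_k}-\rho^2y_{k-1},\qquad y_{-1}=y_0\in(-\tfrac12,0). \label{yrec}
\end{equation}

The numbers $\gamma_k=(1+(1-\rho)k)\rho^k$ satisfy $\gamma_{-1}=\gamma_0=1$ and
$$\gamma_{k+1}=2\rho\gamma_k-\rho^2\gamma_{k-1},\qquad \gamma_k-\gamma_{k+1}=(k+1)(1-\rho)^2\rho^k.$$
Thus $r_k=\gamma_k/\gamma_{k-1}$ lies in $[\rho,1]$, and
$$\omega_k:=\frac{2\rho}{r_{k+1}}=1+\frac{\rho^2}{r_kr_{k+1}}\in[1,2].$$
Let $v_k=(r_ky_{k-1},y_k)$. We have $v_0\in\Omega$, because $\|v_0\|=|y_0|<\frac12$ and $H(v_0)\le y_0^2$. Suppose that $v_k\in\Omega$. Then $|y_k|<1$, so $P_s+x_k>0$ and the next step is defined. By \eqref{yrec}, the map of Lemma \ref{lem:inv}(b) with $\omega=\omega_k$ sends $v_k$ to
$$(y_k,\ y_{k+1}/r_{k+1})=v_{k+1}/r_{k+1}.$$
Parts (b) and (c) give $v_{k+1}\in\Omega$ and $\Phi(v_{k+1})\le r_{k+1}\Phi(v_k)$. By induction $\Phi(v_k)\le\gamma_k$, and hence $|y_k|\le2\gamma_k$. Finally, $\sigma\le1-b$ gives
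$$\Big|\frac{x_k}{s}-1\Big|=\frac{2\sigma|y_k|}{1-b}\le4\gamma_k,$$
which is \eqref{bound}.
\end{proof}

\begin{remark}
Since $\gamma_k\le2e^{-(1-\rho_*)k/2}$ and $\sqrt\nu\le\kappa^{1/8}$, the error in \eqref{bound} is at most $\epsilon$ as soon as $k\ge(1+\kappa^{1/8})\log(8/\epsilon)$.
\end{remark}

\section{Lower bounds}
\label{sec:4}

\subsection{Stationary schemes and their linearization}

\begin{definition}\label{def:scheme}
A \emph{scheme} with $p$ registers and cost $m\ge1$ updates a tuple $Z=(Z_1,\dots,Z_p)$ of $n\times n$ matrices as follows. For $j=1,\dots,m$ it computes
$$Y_j=U_jV_j^{-1}W_j,$$
where $U_j,V_j,W_j$ are linear combinations of $I,A,Z_1,\dots,Z_p,Y_1,\dots,Y_{j-1}$. Each new register $Z_i^+$ is a linear combination of $I$, $A$, the old registers and $Y_1,\dots,Y_m$. All coefficients are real constants, which may depend on $J$.

For $n=1$ and $A=s^2$ with $s\in J$, the scheme is required to have a fixed point $z(s)\in\mathbb{R}^p$, continuous in $s$, at which $z_1(s)=s$ and no $V_j$ vanishes.
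\end{definition}

For general $A$, the tuple $z(S)$ is then a fixed point with first component $S$. A product, an inverse and a linear solve each have cost one. So do the simplified Newton iteration, iteration \eqref{FPM}, the rewritten form of \eqref{Sra}, and Algorithm \ref{alg}.

Let $u_j(s)$ and $w_j(s)$ be the values of $U_j/V_j$ and $W_j/V_j$ at the scalar fixed point. We linearize at $z(S)$ in an eigenbasis of $A$, allowing a perturbation of $A$ as well. Different matrix entries decouple. For an entry whose row and column belong to the eigenvalues $s$ and $t$ of $S$,
\begin{equation}
\delta Y_j=w_j(t)\,\delta U_j+u_j(s)\,\delta W_j-u_j(s)w_j(t)\,\delta V_j. \label{lin}
\end{equation}
Collecting this entry from all the matrices, we obtain
\begin{equation}
\delta Z^+=F_1\delta Z+F_2\delta Y+f\,\delta A,\qquad \delta Y=G_1\delta Z+G_2\delta Y+g\,\delta A. \label{sys}
\end{equation}
Here $F_1,F_2,f$ are constant and $G_2$ is strictly lower triangular. Row $j$ of $(G_1,G_2,g)$ is a combination of three constant rows, with coefficients $w_j(t)$, $u_j(s)$ and $u_j(s)w_j(t)$. Eliminating $\delta Y$ gives
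$$\delta Z^+=M(s,t)\,\delta Z+\ell(s,t)\,\delta A,$$
where $M=F_1+F_2(I-G_2)^{-1}G_1$ and $\ell=f+F_2(I-G_2)^{-1}g$.

\begin{definition}\label{def:sc}
A scheme is \emph{self--correcting with factor} $\rho\in(0,1)$ if, for all $s,t\in J$, the eigenvalues of $M(s,t)$ other than $1$ have modulus at most $\rho$, and $M(s,t)^k$ converges to a matrix whose first row is zero.
\end{definition}

In words, the linearized iteration settles at rate $\rho$ after any perturbation, and no error remains in $Z_1$. This holds in particular when the derivative at $z(S)$ has spectral radius at most $\rho$ for all admissible $A$. We allow the eigenvalue $1$ so that a scheme may also store precomputed functions of $A$ as preconditioners, provided that errors in them do not alter the limit of $Z_1$.

Call a function on $J\times J$ \emph{multi--affine} if it is a polynomial in $u_1(s),\dots,u_m(s),w_1(t),\dots,w_m(t)$ of degree at most one in each of these $2m$ quantities. This notion does not involve $p$, which is why our main bounds are independent of the memory.

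\begin{lemma}\label{lem:affine}
For every scheme, $\det(I-M(s,t))/(s+t)$ is multi--affine. For a self--correcting scheme, define
$$\chi_{s,t}(\zeta)=\prod_{\lambda\ne1}(1-\lambda\zeta),\qquad \Delta(s,t)=\chi_{s,t}(1)>0,\qquad N(s,t)=\frac{\Delta(s,t)}{s+t},$$
where $\lambda$ runs over the eigenvalues of $M(s,t)$ with multiplicity. Then $\Delta$, $N$ and the coefficients of $\chi_{s,t}$ are multi--affine. If $m=1$ and $W_1=I$, they are linear combinations of $1$, $w_1(t)$ and $u_1(s)w_1(t)$.
\end{lemma}

\begin{proof}
Let
$$\Lambda(\zeta)=\begin{pmatrix}I-\zeta F_1&-\zeta F_2\\-G_1&I-G_2\end{pmatrix},$$
and obtain $\Lambda_1(\zeta)$ by replacing its first column with $\binom{\zeta f}{g}$. A determinant is linear in each row, so $\det\Lambda$ and $\det\Lambda_1$ are polynomials in $\zeta$ with multi--affine coefficients. If $m=1$ and $W_1=I$, the term $u_1(s)\delta W_1$ is absent from \eqref{lin}, and these coefficients have the stated special form. Taking a Schur complement and using Cramer's rule, we get
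$$\det\Lambda=\det(I-\zeta M),\qquad \det\Lambda_1=\det\Lambda\cdot\zeta\,\mathbf{e}_1^\top(I-\zeta M)^{-1}\ell,$$
where $\mathbf{e}_1$ is the first coordinate vector.

Expanding the right side of \eqref{lin} shows that this equation holds \emph{exactly} when each $\delta$ denotes the value at the scalar fixed point for $s$ minus the value at that for $t$. Hence \eqref{sys} holds with $\delta Z^+=\delta Z=z(s)-z(t)$ and $\delta A=s^2-t^2$. For $s\ne t$, the vector $x=(z(s)-z(t))/(s-t)$ therefore satisfies $x_1=1$ and $(I-M)x=(s+t)\ell$. Since $\zeta(I-M)=(I-\zeta M)-(1-\zeta)I$, it follows that
\begin{equation}
(s+t)\det\Lambda_1=\det\Lambda\cdot\big[1-(1-\zeta)\,\mathbf{e}_1^\top(I-\zeta M)^{-1}x\big]. \label{key}
\end{equation}
The matrix $\det\Lambda\cdot(I-\zeta M)^{-1}$ is polynomial in $\zeta$. Letting $\zeta\to1$ gives $(s+t)\det\Lambda_1(1)=\det(I-M)$, which is the first assertion.

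Now let the scheme be self--correcting. The multiplicity $l$ of the eigenvalue $1$ is constant on $J\times J$, because $M$ is continuous and the other eigenvalues have modulus at most $\rho$. Thus $\det\Lambda=(1-\zeta)^l\chi_{s,t}$, and the coefficients of $\chi_{s,t}$ are fixed linear combinations of those of $\det\Lambda$. By Abel's theorem, $(1-\zeta)(I-\zeta M)^{-1}\to\lim_kM^k$ as $\zeta\uparrow1$, so the bracket in \eqref{key} tends to $1$. Hence $\det\Lambda_1/(1-\zeta)^l\to N(s,t)$. This says that $N$ is the coefficient of $(1-\zeta)^l$ in the expansion of $\det\Lambda_1$ about $\zeta=1$. All these identities extend to $s=t$ by continuity.
\end{proof}

\subsection{Schemes of cost one}

\begin{theorem}\label{thm:one}
The smallest factor of a self--correcting scheme of cost one on $J$ is given by the following table.
\begin{center}
\begin{tabular}{l|cc}
 & one register & any number of registers\\ \hline
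one linear solve ($U_1=I$ or $W_1=I$) & $R(\eta)$ & $R(\sqrt\eta)$\\
general operation $U_1V_1^{-1}W_1$ & $R(\nu)$ & $R(\sqrt\nu)$
\end{tabular}
\end{center}
The first column is attained by $\mathcal{G}$ with $\mu=(\alpha+\beta)/2$ and by $\mathcal{T}$ with $\mu=\sqrt{\alpha\beta}$. The second is attained by their momentum versions from Proposition \ref{prop:hb}. In particular, Algorithm \ref{alg} is optimal among schemes of cost one.
\end{theorem}

\begin{proof}
Attainment follows from Sections \ref{sec:2} and \ref{sec:3}. Consider any self--correcting scheme of cost one with factor $\rho$. Drop the index $j=1$, and put $K=(1+\rho)/(1-\rho)$, so that $\rho=R(K)$.

\emph{Step 1: the form of $\Delta$.} Fix $t$. By Lemma \ref{lem:affine}, $s+t=\Delta/N$ is a real linear fractional function of $u(s)$. This function is nondegenerate, because $s+t$ is not constant in $s$. Inverting it, we find that $u(s)$ is a quotient of two real affine functions of $s$ with no common zero. As $u$ is finite, we may take the denominator $d(s)$ positive on $J$. Likewise $w(t)$ is a quotient of affine functions, with denominator $\tilde d(t)>0$.

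Multiplication by $d(s)\tilde d(t)$ now turns every multi--affine function into a polynomial of degree at most one in each of $s$ and $t$. This applies both to $N$ and to $(s+t)N$, so $d\tilde dN$ must be a constant $c_0>0$. Thus
\begin{equation}
\Delta(s,t)=c_0\,\frac{s+t}{d(s)\tilde d(t)}. \label{form}
\end{equation}

\emph{Step 2: the variation of $\Delta$.} We claim that, for every $t\in J$,
\begin{equation}
K^{-2}\le\frac{\Delta(\beta,t)}{\Delta(\alpha,t)}\le K^2, \label{ratio}
\end{equation}
and that $K^{\pm2}$ may be replaced by $K^{\pm1}$ if $p=1$. The case $p=1$ is immediate, since then $\Delta=1-M\in[1-\rho,1+\rho]$.

For general $p$, let $|\zeta|<1/\rho$. The complex--valued function $s\mapsto d(s)\chi_{s,t}(\zeta)$ is affine and has no zero on $J$. Its image is a segment that misses the origin, so
$$\psi(\zeta)=\chi_{\beta,t}(\zeta)/\chi_{\alpha,t}(\zeta)\notin(-\infty,0].$$
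With the principal square root, $R(\sqrt\psi)$ is therefore a holomorphic map from $|\zeta|<1/\rho$ into the unit disc, and it vanishes at $0$. The Schwarz lemma gives $|R(\sqrt{\psi(1)})|\le\rho$, which is \eqref{ratio}.

\emph{Step 3: the second row.} The unknown factors in \eqref{form} cancel from the cross--ratio
$$\frac{\Delta(\beta,\alpha)}{\Delta(\alpha,\alpha)}\cdot\frac{\Delta(\alpha,\beta)}{\Delta(\beta,\beta)}=\frac{(\alpha+\beta)^2}{4\alpha\beta}=\nu^2.$$
Step 2 gives $K\ge\sqrt\nu$ in general, and $K\ge\nu$ if $p=1$.

\emph{Step 4: the first row.} Exchanging $U$ and $W$ replaces $M(s,t)$ by $M(t,s)$, so we may assume $W=I$. Then $w$ has no zeros. By the last assertion of Lemma \ref{lem:affine}, both
$$\frac{N(\beta,t)-N(\alpha,t)}{w(t)}\qquad\text{and}\qquad\frac{\Delta(\beta,t)-\Delta(\alpha,t)}{w(t)}$$
are independent of $t$. If $d(\alpha)\ne d(\beta)$, then \eqref{form} shows that the first is nonzero and that the second divided by the first equals $t$ plus a constant. This is impossible. Hence $d(\alpha)=d(\beta)$ and $\Delta(\beta,\alpha)/\Delta(\alpha,\alpha)=\eta$. Step 2 gives $K\ge\sqrt\eta$ in general, and $K\ge\eta$ if $p=1$.
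\end{proof}

\subsection{Schemes of arbitrary cost}
For $m>1$ the functions $u_j,w_j$ need not be linear fractional, or even algebraic. The next two lemmas replace Steps 3 and 2, respectively.

\begin{lemma}\label{lem:rank}
Let $r=2^m$. Suppose that $D(s,t)/(s+t)$ is multi--affine, that $D(t,t)\ne0$, and that $|D(s,t)|\le K|D(t,t)|$ for all $s,t\in J$. Then $\kappa\le(5K)^{4r}$.
\end{lemma}

\begin{proof}
Let $q=\kappa^{1/(4r)}$ and $s_i=\alpha q^{2i}\in J$ for $i=0,\dots,r$. A multi--affine function is a sum of $r$ products of a function of $s$ and a function of $t$. Hence the matrix of order $r+1$ with entries
$$\frac{D(s_i,s_j)}{D(s_j,s_j)}\cdot\frac{2\sqrt{s_is_j}}{s_i+s_j}$$
is singular. Its diagonal entries equal $1$, and the others have modulus at most $2Kq^{-|i-j|}$. It cannot be strictly diagonally dominant, so $1\le4K/(q-1)$. Since $K\ge1$, we get $q\le5K$.
\end{proof}

The following estimate is in the spirit of Cartan's theorem on linear relations among zero--free functions \cite{Cartan}. Its proof begins with the standard rescaling argument of Bloch and Zalcman \cite{Zalcman}.

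\begin{lemma}\label{lem:bloch}
Let $f_s$, $s\in J$, be zero--free holomorphic functions on the unit disc, jointly continuous in $(s,\zeta)$, with $f_s(0)=1$. Suppose that one of them is identically $1$, and that they span a space of dimension at most $r$, where $r\ge2$. Then
$$|f_s(\zeta)|\le(1-|\zeta|)^{-24r^5}.$$
\end{lemma}

\begin{proof}
By considering $f_s(\vartheta\zeta)$ and letting $\vartheta\uparrow1$, we may assume that the hypotheses hold on a larger disc. Let $\phi_s=f_s'/f_s$ and
$$L=\max\{(1-|\zeta|)\,|\phi_s(\zeta)|:\ s\in J,\ |\zeta|\le1\}.$$
It suffices to prove $L\le24r^5$ and then integrate along a radius. Assume $L>0$, and let the maximum be attained at $(s_*,\zeta_0)$. Put $\lambda=\phi_{s_*}(\zeta_0)$ and
$$\psi_s(x)=\lambda^{-1}\phi_s(\zeta_0+x/\lambda),\qquad |x|\le L/2.$$
Since $|x/\lambda|\le(1-|\zeta_0|)/2$, maximality gives $|\psi_s(x)|\le2$ and $|\psi_s(0)|\le1$. By the Schwarz lemma,
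\begin{equation}
|\psi_s(x)-\psi_s(0)|\le\frac{6|x|}{L}\le\frac1{4r}\qquad\text{for }|x|\le T:=\frac{L}{24r}. \label{slope}
\end{equation}

The continuous function $s\mapsto\mathrm{Re}\,\psi_s(0)$ takes the values $0$ and $1$. Choose $s_0,\dots,s_r\in J$ with $\mathrm{Re}\,\psi_{s_j}(0)=j/r$. There is a nontrivial relation $\sum_ja_jf_{s_j}=0$. For those $j$ with $a_j\ne0$, of which there are at least two, define
$$h_j(x)=\log|a_jf_{s_j}(\zeta_0+x/\lambda)|,\qquad -T\le x\le T.$$
Then $h_j'=\mathrm{Re}\,\psi_{s_j}$, so \eqref{slope} gives $(h_j-h_i)'\ge1/(2r)$ whenever $i<j$.

At each point, the largest term of the relation is at most $r$ times the second largest in modulus. Thus every $x\in[-T,T]$ satisfies $|h_j(x)-h_i(x)|\le\log r$ for some pair $i<j$. For a given pair this holds on an interval of length at most $4r\log r$. There are at most $r(r+1)/2$ pairs, so
$$2T\le2r^2(r+1)\log r\le2r^4.$$
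This gives $L\le24r^5$.
\end{proof}

\begin{theorem}\label{thm:m}
Every self--correcting scheme of cost $m$ on $J$, with any number of registers, has a factor $\rho$ satisfying
$$1-\rho\le2\,\kappa^{-2^{-6m-7}}.$$
Conversely, some self--correcting scheme of cost $m$ with two registers has $1-\rho\ge\kappa^{-2^{-m-2}}$. The least cost at which the factor $1/2$ can be achieved is $\Theta(\log\log\kappa)$ as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
Let $r=2^m$ and fix $t\in J$. By Lemma \ref{lem:affine}, the functions
$$f_s(\zeta)=\chi_{s,t}(\zeta/\rho)\big/\chi_{t,t}(\zeta/\rho)$$
span a space of dimension at most $r$. They are zero--free and jointly continuous on the unit disc, with $f_s(0)=1$ and $f_t\equiv1$. Lemma \ref{lem:bloch} at $\zeta=\rho$ gives $\Delta(s,t)\le(1-\rho)^{-24r^5}\Delta(t,t)$. Lemma \ref{lem:rank} with $D=\Delta$ then yields
$$1-\rho\le5^{1/(24r^5)}\,\kappa^{-1/(96r^6)}\le2\,\kappa^{-2^{-6m-7}}.$$

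For the converse we use scaled Newton steps \cite[Ch.~6]{Higham08}. Let $\nu_j=\kappa^{2^{-j-1}}$ and $P_0=\beta I$, and define
$$B_j=P_j/\sqrt{\nu_j},\qquad P_{j+1}=\tfrac12(AB_j^{-1}+B_j),\qquad Q_{j+1}=\tfrac12(AB_j^{-1}-B_j).$$
By induction $S\preceq P_j\preceq\nu_jS$, and $P_j^2-Q_j^2=A$ for $j\ge1$. Since $B_0$ is a multiple of $I$, forming $P_m$ and $Q_m$ takes $m-1$ operations. The map \eqref{T} with these coefficients therefore has cost $m$, and \eqref{PQ} holds with $\nu_m$ in place of $\nu$. Proposition \ref{prop:hb} gives the factor $\rho=R(\sqrt{\nu_m})$, for which $1-\rho\ge\nu_m^{-1/2}=\kappa^{-2^{-m-2}}$.

This factor is at most $1/2$ once $2^{m+2}\ge\log_3\kappa$. By the first part, the factor $1/2$ requires $2^{6m+7}\ge\log_4\kappa$.
\end{proof}

The rank argument also shows that a restriction like Higham's $\kappa\le9$ applies to every scheme that removes all small commuting errors superlinearly, in the sense that $M(s,s)$ is nilpotent.

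\begin{corollary}
Consider a scheme of cost $m$ with $p$ registers such that $M(s,s)$ is nilpotent for all $s\in J$. If $\kappa>(5\cdot2^p)^{2^{m+2}}$, then its fixed point is unstable for some diagonal $2\times2$ matrix $A$ with spectrum in $[\alpha^2,\beta^2]$.
\end{corollary}

\begin{proof}
Otherwise every $M(s,t)$ has spectral radius at most $1$. Then $D=\det(I-M)$ satisfies $|D(s,t)|\le2^p$ and $D(t,t)=1$. Lemmas \ref{lem:affine} and \ref{lem:rank} give a contradiction.
\end{proof}

\begin{remark}
An iteration that also uses transposes, such as the second method of \cite{OLD}, becomes a scheme of twice the cost when the transposed registers are adjoined. It is thus covered by Theorem \ref{thm:m}, but not by Theorem \ref{thm:one}. The same is true of periodically varying coefficients, if a whole period is counted as one step.
\end{remark}

\section{Comparison of the convergence factors}
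\label{sec:5}
Table \ref{tab} lists the asymptotic number of steps per decimal digit, $\log10/\log(1/\rho)$, for the four factors in Theorem \ref{thm:one}. The entries are evaluations of the formulas, not experimental results. Passing from a one--sided solve to a two--sided operation halves the exponent of $\kappa$, and so does adding a second register. Further registers bring no improvement.

\begin{table}[h]
\centering
\caption{Steps per decimal digit for the optimal schemes of cost one.}\label{tab}
\begin{tabular}{c|cccc}
\hline
$\kappa$ & $\mathcal{G}$ & $\mathcal{G}$ with momentum & $\mathcal{T}$ & Algorithm \ref{alg}\\ \hline
$10^4$ & $58.1$ & $8.1$ & $5.7$ & $2.4$\\
$10^8$ & $5757$ & $81.4$ & $57.6$ & $8.1$\\
$10^{12}$ & $5.76\cdot10^5$ & $814$ & $576$ & $25.7$\\ \hline
order & $\kappa^{1/2}$ & $\kappa^{1/4}$ & $\kappa^{1/4}$ & $\kappa^{1/8}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
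\label{sec:6}
Among stationary self--correcting schemes with one operation $UV^{-1}W$ per step and no transposes, the best convergence factor is $R(\sqrt\nu)$. Algorithm \ref{alg} attains it, both locally and from its prescribed start. No scheme of bounded cost has a factor bounded away from one independently of the condition number. This does not conflict with the speed of the coupled Newton--type methods, which need far fewer steps on ill--conditioned problems but are not self--correcting.

We have not determined the exact exponent for $m\ge2$, or for $m=1$ with transposes. For starts that do not commute with $A$, our convergence result for Algorithm \ref{alg} is only local, and we have not carried out a rounding error analysis.

\begin{thebibliography}{99}
\bibitem{AMT} Anderson W. N., Morley T. D. and Trapp G. E.: Positive solutions to $X=A-BX^{-1}B^*$. Linear Algebra Appl. \textbf{134}, 53--62 (1990).
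\bibitem{Ando} Ando T.: Fixed points of certain maps on positive semidefinite operators. In: Functional Analysis and Approximation, Birkh\"auser, 29--38 (1981).
\bibitem{BGX} Bai Z.-Z., Guo X.-X. and Xu S.-F.: Alternately linearized implicit iteration methods for the minimal nonnegative solutions of the nonsymmetric algebraic Riccati equations. Numer. Linear Algebra Appl. \textbf{13}, 655--674 (2006).
\bibitem{Cartan} Cartan H.: Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications. Ann. Sci. \'Ecole Norm. Sup. \textbf{45}, 255--346 (1928).
\bibitem{DB} Denman E. D. and Beavers A. N.: The matrix sign function and computations in systems. Appl. Math. Comput. \textbf{2}, 63--94 (1976).
\bibitem{GKS} Gao B., Kressner D. and Shao M.: A mixed precision algorithm for the matrix square root. arXiv:2607.12430 (2026).
\bibitem{Gawlik} Gawlik E. S.: Zolotarev iterations for the matrix square root. SIAM J. Matrix Anal. Appl. \textbf{40}, 696--719 (2019).
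\bibitem{GIP} Greco F., Iannazzo B. and Poloni F.: The Pad\'e iterations for the matrix sign function and their reciprocals are optimal. arXiv:1011.1725 (2010).
\bibitem{Higham86} Higham N. J.: Newton's method for the matrix square root. Math. Comp. \textbf{46}, 537--549 (1986).
\bibitem{Higham08} Higham N. J.: Functions of Matrices: Theory and Computation. SIAM (2008).
\bibitem{KT} Khargonekar P. and Tannenbaum A.: Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. IEEE Trans. Automat. Control \textbf{30}, 1005--1013 (1985).
\bibitem{LRP} Lessard L., Recht B. and Packard A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. \textbf{26}, 57--95 (2016).
\bibitem{McMillan} McMillan E. M.: A problem in the stability of periodic systems. In: Topics in Modern Physics: A Tribute to Edward U. Condon, Colorado Associated University Press, 219--244 (1971).
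\bibitem{Meini} Meini B.: The matrix square root from a new functional perspective: theoretical results and computational issues. SIAM J. Matrix Anal. Appl. \textbf{26}, 362--376 (2004).
\bibitem{Moussa} Moussa J. E.: Minimax separation of the Cauchy kernel. arXiv:1909.06911 (2019).
\bibitem{OR} Ortega J. M. and Rheinboldt W. C.: Iterative Solution of Nonlinear Equations in Several Variables. SIAM (2000).
\bibitem{OLD} Oviedo H., Lara H. and Dalmau O.: Scaled fixed point algorithm for computing the matrix square root. arXiv:2002.08471 (2020).
\bibitem{Polyak} Polyak B. T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. \textbf{4}(5), 1--17 (1964).
\bibitem{Sra} Sra S.: On the matrix square root via geometric optimization. Electron. J. Linear Algebra \textbf{31}, 433--443 (2016).
\bibitem{UPS} Ugrinovskii V., Petersen I. R. and Shames I.: A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. arXiv:2305.06593 (2023).
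\bibitem{WCJG} Wu W., Chen J., Jovanovi\'c M. R. and Georgiou T. T.: Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882 (2024).
\bibitem{Zalcman} Zalcman L.: A heuristic principle in complex function theory. Amer. Math. Monthly \textbf{82}, 813--817 (1975).
\end{thebibliography}
\end{document}
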